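# A Short Proof of Asymptotic Normality for Copula Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmerman, Craiu and Leos-Barajas fit copula-based hidden Markov models by solving a system of estimating equations. Their main theorem, which they take from Jensen, states that the system has a consistent and asymptotically normal root. We give a short, self-contained proof that needs fewer moments. The laborious part of the usual argument is to show that certain sums of conditional means and covariances forget the distant past. We obtain this from a single contraction bound and Taylor's formula. We also give a brief derivation of the same authors' results on the loss of local decoding.

## 1 Introduction

When part of the data is hidden, an estimating equation can be replaced by its conditional expectation given the observations. The new equation remains unbiased, but in a hidden Markov model (HMM) each of its terms depends on the entire sample. The classical limit theory for independent observations therefore does not apply.

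Zimmerman, Craiu and Leos-Barajas (2022), henceforth ZCL, meet this difficulty in an HMM whose state-dependent distributions are built from copulas. Their *EIFM algorithm* alternates an E-step with the inference functions for margins of Joe and Xu (1996). The result they call the main theorem (Theorem 4.3 of the July 2022 version) asserts that the resulting equations have a consistent, asymptotically normal root. ZCL check unbiasedness and cite Jensen (2011a) for the rest. Jensen's argument, outlined in Jensen (2011b), establishes mixing properties, a central limit theorem for the estimating function, and uniform convergence of its derivative.

The closest relatives of this theorem concern maximum likelihood. Following Baum and Petrie (1966), Bickel et al. (1998) and Douc et al. (2004) write the score and the information as single and double sums of conditional means and covariances, which they estimate term by term. Bickel et al. (2002) treat higher derivatives. Le Gland and Mevel (2000) and Tadić and Doucet (2018) instead prove stability of the differentiated filter. For analytic models on a finite alphabet, Han and Marcus (2006) extend the contraction of the filter to complex parameters, which controls all derivatives at once. That idea is the nearest in spirit to ours.

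This paper makes two simplifications. First, the required sums of means and covariances are the first two derivatives of one function of an auxiliary real variable. That function is exponentially small and has a bounded third derivative, so its first two derivatives are exponentially small as well. No individual covariance is estimated, the filter recursion is never differentiated, and the model need not be analytic. Second, we apply the ergodic theorem to the first-order Taylor remainder of the estimating function. This replaces the uniform law of large numbers for the Jacobian, together with its continuity hypotheses.

The tools themselves are classical. The contraction argument is of Doeblin's type, and bounding intermediate derivatives by Taylor's formula goes back to Landau (1913). Stationary approximation followed by a martingale limit theorem is the scheme of Bickel et al. (1998). The use of Brouwer's theorem to find a root follows Aitchison and Silvey (1958). We have not seen the interpolation step used for this problem.

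Section 2 describes the model and treats decoding, which is independent of the rest. Section 3 defines the estimating equations, and Section 4 presents the main theorem and its two ingredients. A discussion follows, and the Appendix contains the regularity conditions and the remaining proofs.

## 2 The Copula HMM

### 2.1 The Model

Let $X_1,X_2,\dots$ be a Markov chain on $\mathcal X=\{1,\dots,K\}$ with initial distribution $\pi$ and transition matrix $\Gamma=[\gamma_{j,k}]$. Given the chain, the observations $Y_t\in\mathbb R^d$ are independent, and $Y_t$ has density $h_{X_t}$, where

$$
h_k(y)=c_k\big(F_{k,1}(y_1;\lambda_{k,1}),\dots,F_{k,d}(y_d;\lambda_{k,d})\mid\theta_k\big)\prod_{m=1}^d f_{k,m}(y_m;\lambda_{k,m}).
$$

Here $c_k$ is a copula density, and $F_{k,m}$ is a distribution function with density $f_{k,m}$. We write $\mu_k$ for the law with density $h_k$.

### 2.2 Local Decoding

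Let $\nu_{t,k}=\mathbb P(X_t=k)$ and

$$
p_{t,k}=\sum_{x_{1:T}:\,x_t=k}\pi_{x_1}\prod_{s=2}^T\gamma_{x_{s-1},x_s}\prod_{s=1}^T h_{x_s}(Y_s).
$$

Local decoding chooses a state $\hat X_t$ of largest posterior probability given $Y_{1:T}$.

**Theorem 2.1** (ZCL, Theorem 2.1). *If ties have probability zero, the expected proportion of misclassified states is*

$$
\frac1T\sum_{t=1}^T\sum_{k=1}^K\nu_{t,k}\,\mathbb P\Big(p_{t,k}<\max_{j\ne k}p_{t,j}\,\Big|\,X_t=k\Big).
$$

*If the $X_t$ are independent, the conditional probability equals $\mu_k\{\nu_{t,k}h_k<\max_{j\ne k}\nu_{t,j}h_j\}$.*

The condition on ties is needed, as two equally likely states with $h_1=h_2$ show. ZCL deduce that a sufficiently common state is decoded correctly once its copula is nearly degenerate. A direct comparison gives this for every state.

**Proposition 2.1.** *Let $d=2$. Suppose that Spearman's $\rho_k$ or Kendall's $\tau_k$ for the $k$th copula tends to $\pm1$, with the margins and the other copulas fixed. Then $\mathbb P(X_t=k,\hat X_t\neq k)\to0$, uniformly in $t$, $T$, $\pi$ and $\Gamma$.*

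The case $T=1$ gives Proposition 2.2 of ZCL. Both results are proved in Section A.2.

## 3 The Estimating Equations

Let $\eta\in\mathbb R^p$ collect the $\gamma_{i,l}$ with $l<K$, the $\lambda_{i,m}$ and the $\theta_i$, and let $\eta_0$ be its true value. Define $\phi(\eta;j,k,y)\in\mathbb R^p$ to have the coordinates

$$
\mathbb 1_{j=i}\,(\gamma_{i,l}-\mathbb 1_{k=l}),\qquad i\in\mathcal X,\ l<K, \tag{1}
$$

$$
\mathbb 1_{k=i}\,\frac{\partial\log f_{i,m}(y_m;\lambda_{i,m})}{\partial\lambda_{i,m}}
\quad\text{and}\quad
\mathbb 1_{k=i}\,\frac{\partial\log h_i(y)}{\partial\theta_i},\qquad i\in\mathcal X,\ m\le d. \tag{2}
$$

The last of these is the copula score. Put $\phi_t=\phi(\eta;X_{t-1},X_t,Y_t)$, with the coordinates (1) set to zero when $t=1$. The EIFM equations are $\psi_T(\eta)=0$, where

$$
\psi_T(\eta)=\mathbb E_\eta\Big[\sum_{t=1}^T\phi_t\,\Big|\,Y_{1:T}\Big],\qquad \psi_0=0 .
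$$

ZCL also list the coordinates (1) with $l=K$, and the equations $\pi_j=\mathbb P_\eta(X_1=j\mid Y_{1:T})$. The former are linear combinations of the other coordinates, and the latter have bounded variance. If either group is kept, their nondegeneracy condition (Assumption 3) can never hold. We therefore omit both groups and hold $\pi$ fixed. The remark after the proof of Theorem 4.2 shows that $\pi$ need not be known, and recovers the omitted equations.

## 4 Theoretical Results

### 4.1 Analysis of the Estimating Function

The first ingredient is the usual martingale property of scores. It contains the unbiasedness result of ZCL (their Theorem 4.2).

**Theorem 4.1.** *Suppose that the scores in (2) have mean zero under $\mu_i$ at the parameter $\eta$. Then, under $\mathbb P_\eta$, the sequence $\psi_T(\eta)$ is a mean-zero martingale in the filtration of the observations. The supposition holds at $\eta_0$ under Assumption 2 of Section A.1.*

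*Proof.* We have $\mathbb E_\eta[\phi_T\mid X_{1:T-1},Y_{1:T-1}]=0$. For (1) this is the definition of $\Gamma$, and for (2) it follows by conditioning also on $X_T$. Hence

$$
\mathbb E_\eta[\psi_T\mid Y_{1:T-1}]=\mathbb E_\eta\Big[\sum_{t\le T}\phi_t\,\Big|\,Y_{1:T-1}\Big]=\psi_{T-1}.
$$

For the last claim, let $q_s$ be either family of densities in (2), with true parameter $s_0$. By concavity of the logarithm, $\int q_{s_0}\log(q_s/q_{s_0})$ is maximal at $s_0$. Assumption 2 permits differentiation under the integral, so the score has mean zero. ∎

The second ingredient is deterministic. For $0<\varepsilon\le1$, call a nonzero $K\times K$ matrix $Q$ with nonnegative entries *$\varepsilon$-balanced* if $Q(j,k)\ge\varepsilon Q(i,k)$ for all $i,j,k$.

Given such matrices $Q_t$, assign to each path $(x_{a-1},\dots,x_b)$ a probability proportional to $\prod_{t=a}^bQ_t(x_{t-1},x_t)$. For sequences $g=(g_t)$ and $w=(w_t)$ of real functions on $\mathcal X^2$, let $E_{a:b}(g)$ be the mean of $\sum_{t=a}^b g_t(x_{t-1},x_t)$. Let $V_{a:b}(g,w)$ be the covariance of this sum with the corresponding sum for $w$. Both are zero when $b=a-1$. Finally, put

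$$
\|g\|=\sum_{t=1}^n\max|g_t|,\qquad
\Delta F=(F_{1:n}-F_{1:n-1})-(F_{2:n}-F_{2:n-1}).
$$

Thus $\Delta F$ is the effect of the first time point on the last increment of $F$.

**Lemma 4.1.** *There are $C<\infty$ and $r\in(0,1)$, depending only on $\varepsilon$, such that for all $n\ge2$ and all $\varepsilon$-balanced $Q_1,\dots,Q_n$,*

$$
|\Delta E(g)|\le Cr^n\|g\|,\qquad |\Delta V(g,w)|\le Cr^n\|g\|\,\|w\|.
$$

### 4.2 Asymptotics of the Estimator

With a prime denoting the derivative in $\eta$, let

$$
G_T=\frac1T\operatorname{Var}_{\eta_0}\psi_T(\eta_0),\qquad H_T=-\frac1T\,\mathbb E_{\eta_0}\psi_T'(\eta_0).
$$

ZCL print these definitions without the factors $1/T$. The factor $\sqrt T$ in their conclusion requires them, and we read their Assumption 4 with the same normalization.

**Theorem 4.2** (ZCL, Theorem 4.3; Jensen, 2011a). *Under Assumptions 1–4 of Section A.1, there is a sequence $\hat\eta_T$ that converges to $\eta_0$ in probability and satisfies $\psi_T(\hat\eta_T)=0$ with probability tending to one. Every such sequence satisfies*

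$$
\sqrt T\,G_T^{-1/2}H_T(\hat\eta_T-\eta_0)\xrightarrow{d}\mathcal N(0,I).
$$

*Moreover, $G_T$ and $H_T$ converge to invertible matrices.*

Lemma 4.1 shows that the increments of $\psi_T$ and their derivatives are stationary up to summable errors. By Theorem 4.1, the increments at $\eta_0$ are martingale differences. Section A.2 proves the lemma and derives the theorem from these two facts.

## 5 Discussion

The only forgetting estimate in the proof is (3) below, which concerns a log-likelihood ratio and involves no derivatives. A bound of this kind is already needed for consistency of the maximum likelihood estimator (Douc et al., 2004, Lemma 3). Because it survives bounded exponential tilting, it also suffices for asymptotic normality.

The particular form of $\phi$ enters only through Theorem 4.1. Taking $\phi$ to be the complete-data score therefore gives the same result for consistent roots of the likelihood equations.

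The proof covers the time-homogeneous model of ZCL, with any initial distribution. Jensen's original theorem also allows nonhomogeneous models, which lie outside the statement of ZCL and are not treated here. As in ZCL, convergence of the EIFM iteration to a root is a separate question.

## A Appendix

### A.1 Regularity Conditions for Theorem 4.2

Let $B$ be an open ball centred at $\eta_0$, and let $|\cdot|$ denote the Euclidean or operator norm. The inequalities in Assumptions 1 and 2 are to hold for all states, all $\eta\in B$, and all $y$ in the sample space.

**Assumption 1.** The true transition probabilities are positive, and $0<\sum_k\pi_kh_k(y)<\infty$.

**Assumption 2.** The functions $\phi$ and $\log h_k$ are differentiable in $\eta$ on $B$. There is a function $A$, square integrable under each true $\mu_k$, such that

$$
|\phi|\le A(y),\qquad |(\log h_k)'|\le A(y),\qquad |\phi'|\le A(y)^2 .
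$$

We also allow $h_k(y)$ to vanish for all $\eta\in B$, in which case its logarithmic derivative is read as zero.

**Assumption 3.** The eigenvalues of $G_T$ are bounded away from zero for large $T$.

**Assumption 4.** The eigenvalues of $H_T^\top H_T$ are bounded away from zero for large $T$.

With the conventions of Sections 3 and 4.2, these follow from the four assumptions of ZCL. Their Assumption 2 asks for envelopes with moments of orders 4, 4 and 3, and for a Lipschitz condition on $\phi'$. Ours asks only for orders 2, 2 and 1.

After shrinking $B$ and adding a constant to $A$, we may suppose that $\gamma_{j,k}\ge\varepsilon>0$ and $|(\log(\gamma_{j,k}h_k))'|\le A$ on $B$.

Besides Brouwer's fixed point theorem, we use two standard results.

* **Ergodic theorem.** A stationary finite-state HMM with a positive transition matrix is ergodic (Leroux, 1992, Lemma 1). Hence time averages of an integrable function of the process converge in $L^1$ to its mean.
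* **Martingale central limit theorem** (McLeish, 1974, Theorem 2.3). Let $\xi_t$ be real martingale differences. If $\mathbb E\max_{t\le T}\xi_t^2=o(T)$ and $T^{-1}\sum_{t\le T}\xi_t^2\to\sigma^2>0$ in probability, then $T^{-1/2}\sum_{t\le T}\xi_t\xrightarrow{d}\mathcal N(0,\sigma^2)$.

### A.2 Proofs

The constant $C$ may change from line to line.

**Proof of Lemma 4.1.** By scaling and polarization, it suffices to bound $\Delta E(g)$ and $\Delta V(g,g)$ when $\|g\|\le1$. For $|s|\le1$, the matrices $Q_t^s(j,k)=Q_t(j,k)e^{sg_t(j,k)}$ are $\beta$-balanced with $\beta=\varepsilon e^{-2}$. Put

$$
Z_{a:b}(s)=\mathbf 1^\top Q_a^s\cdots Q_b^s\mathbf 1,\qquad L(s)=\Delta\log Z(s),
$$

where an empty product is the identity. The derivatives of $\log Z_{a:b}$ in $s$ are the cumulants, under the tilted weights, of a sum with values in $[-1,1]$. Therefore

$$
L'(0)=\Delta E(g),\qquad L''(0)=\Delta V(g,g),\qquad |L'''|\le32 .
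$$

We next bound $L$ itself. Fix $s$, and for $1\le a\le n$ let $u_a=Q_a^s\cdots Q_n^s\mathbf 1$ and $v_a=Q_a^s\cdots Q_{n-1}^s\mathbf 1$. These vectors are positive, since a balanced matrix has no zero row. Let $I_a$ be the smallest interval containing all the ratios $u_a(j)/v_a(j)$. For $a=n$ these ratios are the row sums of $Q_n^s$, so $I_n\subseteq[c,c/\beta]$ for some $c>0$. For $a<n$,

$$
\frac{u_a(j)}{v_a(j)}=\sum_kq(j,k)\frac{u_{a+1}(k)}{v_{a+1}(k)},\qquad
q(j,k)=\frac{Q_a^s(j,k)v_{a+1}(k)}{\sum_lQ_a^s(j,l)v_{a+1}(l)}\ge\beta^2q(1,k).
$$

The rows of the stochastic matrix $q$ thus share a common part of mass $\beta^2$. Hence $I_a\subseteq I_{a+1}$, and the lengths satisfy $|I_a|\le(1-\beta^2)|I_{a+1}|$. For both $a=1$ and $a=2$, the number $Z_{a:n}/Z_{a:n-1}=\mathbf 1^\top u_a/\mathbf 1^\top v_a$ lies in $I_2$. It follows that

$$
|L(s)|\le|I_2|/c\le\beta^{-1}(1-\beta^2)^{n-2},\qquad |s|\le1. \tag{3}
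$$

Set $r=(1-\beta^2)^{1/3}$ and $\delta=r^n$, so that $|L|\le C\delta^3$. Taylor's formula at $s=\pm\delta$ gives

$$
\big|\pm\delta L'(0)+\tfrac12\delta^2L''(0)\big|\le C\delta^3 .
$$

Subtracting and adding the two expressions yields $|L'(0)|\le C\delta^2$ and $|L''(0)|\le C\delta$. ∎

**Proof of Theorem 4.2.** Let $\bar{\mathbb P}$ be the law of the stationary HMM with parameter $\eta_0$, indexed by all integers. On times $t\ge1$, the true law $\mathbb P$ is obtained by reweighting the distribution of $X_1$, with weights at most $1/\varepsilon$. Moment bounds and convergence in mean therefore pass from $\bar{\mathbb P}$ to $\mathbb P$.

For a random differentiable function $F$ on $B$, put

$$
N(F)=\big(\bar{\mathbb E}\sup_B|F|^2\big)^{1/2}+\bar{\mathbb E}\sup_B|F'| .
$$

The second supremum is measurable, being the Lipschitz constant of $F$.

*Step 1: the increments are nearly stationary.* Take

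$$
Q_t(j,k)=\gamma_{j,k}h_k(Y_t),\qquad g_t(j,k)=\phi(\eta;j,k,Y_t),\qquad w_t(j,k)=(\log Q_t(j,k))'.
$$

The $Q_t$ are $\varepsilon$-balanced. Let $\psi_{a:b}=E_{a:b}(g)$, taken coordinatewise. The quotient rule for this finite weighted average gives the identity of Louis (1982),

$$
\psi_{a:b}'=E_{a:b}(g')+V_{a:b}(g,w).
$$

Let $d_{a,t}=\psi_{a:t}-\psi_{a:t-1}$. Apply Lemma 4.1 to the window $[a,t]$, of length $n=t-a+1\ge2$, and put $S=\sum_{i=a}^tA(Y_i)$. On $B$, the difference $d_{a,t}-d_{a+1,t}$ is bounded by $Cr^nS$ and its derivative by $Cr^nS^2$. Since $\bar{\mathbb E}S^2\le Cn^2$,

$$
N(d_{a,t}-d_{a+1,t})\le Cn^2r^n. \tag{4}
$$

These bounds are summable, and $N(d_{t,t})<\infty$. So, almost surely, $d_{a,t}$ and its derivative converge uniformly on $B$ as $a\to-\infty$. The limit $D_t$ is differentiable, has $N(D_t)<\infty$, and is a fixed function of $(Y_t,Y_{t-1},\dots)$.

The actual estimating function $\psi_t$ is $\psi_{1:t}$ with two changes: $Q_1(j,k)$ becomes $\pi_kh_k(Y_1)$, and the coordinates (1) of $g_1$ become zero. The new matrix is nonzero and has equal rows, so it is balanced. Thus (4) also holds for $a=1$ with $d_t:=\psi_t-\psi_{t-1}$ in place of $d_{1,t}$. Summing gives $N(d_t-D_t)\le C\sum_{n\ge t}n^2r^n$ for $t\ge2$. Since also $N(d_1)<\infty$,

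$$
\sum_{t\ge1}N(d_t-D_t)<\infty. \tag{5}
$$

*Step 2: limits at the true parameter.* In this step all functions are evaluated at $\eta_0$. By (5) and the Cauchy–Schwarz inequality, $d_td_t^\top-D_tD_t^\top\to0$ and $d_t'-D_t'\to0$ in $L^1$. The ergodic theorem then gives the $L^1$ limits

$$
\frac1T\sum_{t\le T}d_td_t^\top\to G:=\bar{\mathbb E}D_0D_0^\top,\qquad
-\frac1T\psi_T'\to H:=-\bar{\mathbb E}D_0'. \tag{6}
$$

By Theorem 4.1, the $d_t$ are martingale differences under $\mathbb P$, and hence orthogonal. Taking expectations in (6) shows that $G_T\to G$ and $H_T\to H$. Both limits are invertible by Assumptions 3 and 4.

The variables $|d_t|^2$ differ from the identically distributed $|D_t|^2$ by terms tending to zero in $L^1$, so they are uniformly integrable. This implies $\mathbb E\max_{t\le T}|d_t|^2=o(T)$. The martingale central limit theorem, applied to each linear combination of coordinates, gives

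$$
T^{-1/2}\psi_T(\eta_0)\xrightarrow{d}\mathcal N(0,G). \tag{7}
$$

*Step 3: the root.* For small $\delta>0$, define

$$
R_\delta(F)=\sup_{0<|\eta-\eta_0|\le\delta}\frac{|F(\eta)-F(\eta_0)-F'(\eta_0)(\eta-\eta_0)|}{|\eta-\eta_0|}.
$$

This is subadditive in $F$, is at most $2\sup_B|F'|$, and tends to zero with $\delta$. For any sequence $\delta_T\to0$, dominated convergence and (5) therefore give

$$
\frac1T\,\bar{\mathbb E}R_{\delta_T}(\psi_T)\le\bar{\mathbb E}R_{\delta_T}(D_0)+\frac2T\sum_{t\ge1}N(d_t-D_t)\to0 .
$$

Together with (6), this provides random variables $e_T\to0$ in probability such that

$$
\Big|\frac{\psi_T(\eta)-\psi_T(\eta_0)}T+H(\eta-\eta_0)\Big|\le e_T|\eta-\eta_0|
\qquad\text{whenever }|\eta-\eta_0|\le\delta_T. \tag{8}
$$

For existence, take $\delta_T=T^{-1/4}$ and $\Phi(\eta)=\eta+H^{-1}\psi_T(\eta)/T$. On the closed ball of radius $\delta_T$ about $\eta_0$, (7) and (8) give

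$$
|\Phi(\eta)-\eta_0|\le|H^{-1}|\big(|\psi_T(\eta_0)|/T+e_T\delta_T\big)=o_{\mathbb P}(\delta_T).
$$

With probability tending to one, the continuous map $\Phi$ sends this ball into itself. It then has a fixed point by Brouwer's theorem, and that point is a zero of $\psi_T$. For a measurable choice, let $\hat\eta_T$ be the lexicographically first zero in the ball, or $\eta_0$ if there is none.

Finally, let $\hat\eta_T$ be any consistent sequence of roots. Choose $\delta_T\to0$ with $\mathbb P(|\hat\eta_T-\eta_0|>\delta_T)\to0$, and put $z_T=\sqrt T(\hat\eta_T-\eta_0)$. By (8), with probability tending to one,

$$
|Hz_T-T^{-1/2}\psi_T(\eta_0)|\le e_T|z_T| .
$$

Since $H$ is invertible, (7) shows first that $z_T=O_{\mathbb P}(1)$, and then that $Hz_T\xrightarrow{d}\mathcal N(0,G)$. The theorem follows because $G_T\to G$ and $H_T\to H$. ∎

*Remark.* Suppose the E-step uses another initial distribution $\tilde\pi$ satisfying Assumption 1. Then (5) holds with the same $D_t$, so $\psi_T$ changes by a term that is bounded in $N$ uniformly in $T$. Hence (7) and (8) persist, and consistent roots exist with the same limit law. If $h_j>0$, we may take $\tilde\pi$ to be the point mass at $j$, which solves the omitted equations for the initial distribution identically. The root then solves the complete system listed by ZCL.

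**Proof of Theorem 2.1.** As in ZCL, this is Bayes' rule. The quantity $p_{t,k}$ is the joint density of $X_t=k$ and the observations, so it is proportional in $k$ to the posterior probability. Without ties, $\hat X_t\neq k$ exactly when $p_{t,k}<\max_{j\ne k}p_{t,j}$. Conditioning on $X_t$ and averaging over $t$ gives the formula. If the states are independent, then $(X_t,Y_t)$ is independent of the other observations. In that case $p_{t,k}$ is $\nu_{t,k}h_k(Y_t)$ times an almost surely positive factor that does not depend on $k$. ∎

**Proof of Proposition 2.1.** On the event $\hat X_t\ne k$ we have $p_{t,k}\le\sum_{j\ne k}p_{t,j}$. Integrating this over the samples with $Y_t$ in a Borel set $U$ gives

$$
\mathbb P(X_t=k,\hat X_t\ne k)\le\mu_k(U^c)+\sum_{j\ne k}\mu_j(U). \tag{9}
$$

Gassiat et al. (2023) give related bounds on the total risk. For $U$ we take the strip used by ZCL, restricted to where the marginal densities are positive:

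$$
U_\delta=\{y:\ f_{k,1}(y_1)f_{k,2}(y_2)>0,\ |F_{k,1}(y_1)-F_{k,2}(y_2)|\le\delta\}.
$$

Chebyshev's inequality gives $\mu_k(U_\delta^c)\le(1-\rho_k)/(6\delta^2)$. Two independent uniform variables differ almost surely, so $U_0$ is null for the product density $f_{k,1}f_{k,2}$. That density is positive on $U_0$, so $U_0$ is Lebesgue null, and $\mu_j(U_\delta)\to0$ as $\delta\to0$.

In (9), let $\rho_k\to1$ and then $\delta\to0$. If $\rho_k\to-1$, replace $F_{k,2}$ by $1-F_{k,2}$. The case $\tau_k\to\pm1$ reduces to these by the inequality $|3\tau_k-2\rho_k|\le1$ of Daniels (1950). ∎
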